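# Perplexity-Optimal Finite-State Generators Can Stay Detectable from Surprisal Transitions at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a fixed, weak detector keep up with ever better language models? We study finite-state generators that are fitted to a stationary source by minimizing population perplexity and are sampled without truncation. We construct one source on eight tokens, with next-token probabilities bounded away from zero, for which the answer is yes. For every sufficiently large number of states $S$, every near-optimal generator is detected by SurpMark, using a fixed unigram proxy and two surprisal bins. Error $0.05$ is reached with $O(1/R_S)$ reference and test tokens, where $R_S$ is the optimal excess log-loss. Even a test that knows both distributions needs $\Omega(1/R_S)$ tokens. On this source, human and machine surprisal marginals coincide and adjacent human surprisal states are independent, yet every such generator shows a recovery effect after a surprising token. A second construction, with larger vocabularies, shows that the population transition gap can match the slope of any regular scaling law over any finite range of large model sizes.

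## 1 Introduction

Text detectors are built once, while the generators they face keep improving. A detection signal is therefore useful only if further training does not remove it.

Chen and Khisti (2026) report a candidate for such a signal. Their detector, SurpMark, bins the token surprisals of a proxy language model (LM). It then compares the transitions between bins with human and machine references, using the generalized Jensen–Shannon (GJS) divergence. For GPT-5-chat on XSum, they measure a divergence of $0.00006$ between surprisal marginals and of $0.00170$ between transitions. They also observe *recovery*: after a surprising token, machine text returns to predictable tokens more readily than human text does. They attribute this to perplexity minimization. Their theory takes the two transition matrices as given, so it does not say why these should differ or whether the difference can last.

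Existing theory gives reasons to expect that it cannot. A fitted $n$-gram model reproduces all short-range statistics exactly. More generally, a statistic that exposes a generator can be used to lower its perplexity. SurpMark with a unigram proxy and two bins is an extreme case, because a generator can erase its population signal by remembering one bit.

In this paper we show that optimal training may never spend that bit, however much memory is available. The resulting error can be a constant fraction of everything the generator gets wrong, and it can have exactly the form of recovery.

### 1.1 Main Contributions

All results concern the population-fitted finite-state generators of Section 2.

- **A fixed detector can stay rate-optimal.** On one explicit source, SurpMark needs only a constant factor more text than the likelihood-ratio test, against every near-optimal generator of every large size (Theorem 3.4).
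- **Perplexity minimization can create recovery.** That source has no dependence between adjacent surprisal states, but all those generators do. Marginals behave differently: on every source they match exactly for unigram proxies, and to second order for accurate proxies of bounded context length (Section 3.1).
- **The gap can close very slowly.** On a second family of sources, the transition gap has the same order as the loss saved by doubling the number of states (Theorem 3.5).

### 1.2 Related Work

Varshney et al. (2020) relate the optimal detection exponent to perplexity and consider maximum-likelihood Markov approximations. Sadasivan et al. (2023) bound detection performance by total variation. These results concern unrestricted tests. Testing against reference sequences with GJS goes back to Gutman (1989).

Closest to our question, Alvarez-Melis et al. (2022) and Cao and Vempala (2025) turn distinguishers into reductions of log-loss, which gives upper bounds on detectability. Alvarez-Melis et al. also note that the two objectives can disagree within a weak model family. Lin et al. (2021) give complexity-theoretic limitations of autoregressive models. Our lower bound on detectability holds for one fixed detector, along model families whose excess loss tends to zero. We know of no earlier result of this kind that matches the optimal test.

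Fitting a given automaton by expected counts is classical (Nederhof and Satta, 2004; Suresh et al., 2021), as is approximating a stack by a finite automaton (Pereira and Wright, 1997). Here we must control the optimum over *all* automata of a given size. One step is a stability result for quantizing a Cantor-type measure, in the spirit of Graf and Luschgy (1997).

## 2 Generators and Detector: Detailed Setup

**Human Source.** Human text is a stationary process $(X_t)_{t\in\mathbb Z}$ with law $Q$ on a finite vocabulary. Logarithms are natural.

**Finite-State Generators.** An $S$-state generator $G$ reads text through a state $Z_t\in[S]$ with $Z_{t+1}=T(Z_t,X_t)$. We work in steady state. That is, on human text $(Z,X)$ is jointly stationary, and $X_t$ is conditionally independent of $Z_{\le t}$ given $X_{<t}$. The output probabilities are those that minimize perplexity,
$$p(x\mid z)=Q(X_t=x\mid Z_t=z).$$
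The excess log-loss and the scaling law are
$$R(G)=H(X_t\mid Z_t)-H(X_t\mid X_{<t}),\qquad R_S=\inf_{G\text{ with }S\text{ states}}R(G).$$
The map $T$ is unrestricted, so this models a recurrent LM with $\log_2S$ bits of memory and unlimited parameters.

To generate, draw the initial state from its law under $Q$, then repeatedly sample $X_t\sim p(\cdot\mid Z_t)$ and update. We call the resulting law $P$.

**Surprisal States.** A proxy $F$ with positive probabilities gives surprisals $s_t=-\log F(X_t\mid X_{<t})$. A quantizer maps them to states $a_t\in\{0,\dots,k-1\}$. For a *unigram* proxy, $a_t$ is a function of $X_t$. Let $\mu_P,\mu_Q$ be the laws of $(a_{t-1},a_t)$, and let $M_P,M_Q$ be their transition matrices.

**Reference-Based Detection.** Let $\mathsf H(\mu)$ be the conditional entropy of the second coordinate given the first. With $\rho=\alpha/(1+\alpha)$, set
$$\mathrm{GJS}(\mu,\mu',\alpha)=\mathsf H(\rho\mu+(1-\rho)\mu')-\rho\,\mathsf H(\mu)-(1-\rho)\,\mathsf H(\mu').$$
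Rows are thus weighted by their frequencies, as in Gutman (1989).

SurpMark receives three independent sequences: a machine reference and a human reference with $N$ transitions each, and a test passage with $n$ transitions. From their empirical pair laws it computes
$$\Delta\mathrm{GJS}_n=\mathrm{GJS}(\hat\mu_P,\hat\mu_T,N/n)-\mathrm{GJS}(\hat\mu_Q,\hat\mu_T,N/n).$$
It answers "machine" when $\Delta\mathrm{GJS}_n\le0$. The population *transition gap* is $\Gamma(G)=\mathrm{GJS}(\mu_P,\mu_Q,1)$.

## 3 Analysis

**Scope.** Sections 3.1 and 3.2 give general limits on what surprisal statistics can see. Sections 3.3 and 3.4 contain the main results, which concern constructed sources. We never assume that the surprisal states form a Markov chain. Proofs are in the Appendix.

### 3.1 Marginal Statistics

We start with a standard property of fitted automata. For $n$-gram models it is part of the Markov approximation theory in Gray (2011).

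**Lemma 3.1.** *The law $P$ is stationary, and $(Z_t,X_t)$ has the same law under $P$ and $Q$. The laws of $(Z_0,X_0,\dots,X_n)$ satisfy $D_{\rm KL}(Q\|P)\le nR(G)$.*

Hence the generator's own per-token surprisal, rank and entropy have identical marginals on human and machine text. The same holds for the surprisal of any unigram proxy. For other proxies, the discrepancy is of second order.

**Proposition 3.2.** *Suppose the proxy uses only the last $\ell$ tokens and has excess log-loss $R_F$. For every 1-Lipschitz $\varphi:\mathbb R\to[0,1]$,*
$$|\mathbb E_P\varphi(s_t)-\mathbb E_Q\varphi(s_t)|\le4\sqrt{\ell R_FR(G)}+5\ell R(G).$$

### 3.2 Limits on the Transition Gap

**Proposition 3.3.** *Fix a unigram proxy with $k$ bins.*

*(a) Every $S$-state generator satisfies $\Gamma(G)\le\frac12\big(R(G)-R_{kS}\big)$.*

*(b) Suppose all next-token probabilities of $Q$ are bounded away from zero. Let $G_1,G_2,\dots$ be nested, meaning that the state of each is a function of the state of the next. If $R(G_j)\to0$, then $\Gamma(G_j)=o(R(G_j))$.*

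Part (a) is an instance of the known principle that a distinguisher improves log-loss, and we use it only as a benchmark. Part (b) says that the detector falls behind whenever models improve by refining their memory. Our main theorem shows that this conclusion can fail when the memory is optimized afresh at each size.

### 3.3 Rate-Optimal Detection at Every Large Model Size

With two bins, state $0$ is "predictable" and state $1$ is "surprising".

**Theorem 3.4.** *There exist*

- *a stationary ergodic source $Q$ on eight tokens, with next-token probabilities bounded away from zero,*
- *a unigram proxy with two bins, and*
- *positive constants $\eta,\kappa,C_0,S_0$,*

*such that the following hold for every $S\ge S_0$ and every $S$-state generator with $R(G)\le(1+\eta)R_S$.*

1. ***Power law.*** *$R_S\asymp S^{-\kappa}$.*
2. ***Recovery.*** *The state $a_t$ has the same law $\pi$ under $P$ and $Q$. Under $Q$, $a_{t-1}$ and $a_t$ are independent. Under $P$,*
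$$M_P(0\mid1)-\pi_0\asymp\sqrt{R_S},\qquad M_P(1\mid0)-\pi_1\asymp\sqrt{R_S},$$
*and both differences are positive. Moreover, $\Gamma(G)\asymp R_S$.*
3. ***Detection.*** *If $N,n\ge C_0/R_S$, SurpMark errs with probability at most $0.05$ under each hypothesis.*
4. ***Optimality.*** *If $n<1/R_S$, no test achieves this, even with $P$ and $Q$ known.*

*The implied constants do not depend on $S$ or $G$.*

The proxy takes two surprisal values, so $2$-means finds the bins. A fixed threshold yields the same bins for any proxy whose probabilities are always within a factor of 10 of the true ones. This includes $Q$ itself and the generator.

**Why Recovery Appears.** The source keeps a stack. The chance of a surprising token increases with a score of the stack, in which deeper symbols count geometrically less. Pops are rare, and are therefore surprising.

An optimal generator spends essentially all its states on the top of the stack. A pop brings into range a symbol that it has forgotten. States meaning "unknown" would be used too rarely to pay for themselves, so the generator guesses the more likely symbol. This is also the symbol with the lower score. Thus the generator underestimates the chance of a second surprise. The bias is proportional to the generator's resolution, at every size.

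Most of the proof consists in showing that no other automaton does appreciably better, and that all near-optimal automata share this bias.

### 3.4 General Scaling Laws

Larger vocabularies allow much slower scaling laws, and Proposition 3.3(a) is sharp for these too.

**Theorem 3.5.** *Fix $A>0$. Let $f_1\ge\dots\ge f_J>0$ sum to one, with $j^Af_j$ nondecreasing. There is a first-order Markov source on a finite vocabulary depending on $J$, with $R_1\le2\log2$, and a two-bin unigram proxy, with the following property. For $S_A\le S\le J$, every $S$-state generator with $R(G)\le R_S+c_ASf_S$ satisfies*
$$\Gamma(G)\asymp R_S-R_{2S}\asymp Sf_S .$$
*Here $S_A$, $c_A>0$ and the implied constants depend only on $A$.*

For any $\kappa>0$, Zipf frequencies $f_j\propto j^{-1-\kappa}$ give $\Gamma\asymp R_S\asymp S^{-\kappa}$. The choice $f_j\propto 1/(j\log^{1+\kappa}(j+1))$ gives $\Gamma\asymp B^{-1-\kappa}$ for generators with $B$ bits of memory.

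The exponent $1$ is the limit. By Proposition 3.3(a), the two-bin gaps of optimal generators with $B=0,1,2,\dots$ bits sum to at most $R_1/2$.

## 4 Conclusion

Perplexity minimization can remove the marginal surprisal signal while creating a signal in the transitions. On the source of Theorem 3.4, that signal has the recovery sign reported by Chen and Khisti. It keeps a fixed SurpMark detector within a constant factor of the best possible test as the generator grows.

**Limitations.** Theorem 3.4 is an existence result, and its constants and exponent are large. It does not show that recovery in deployed LLMs has this cause, since finite data, truncated decoding and post-training are outside our model. Theorem 3.5 concerns the population gap only, and its source forbids one transition. Neither theorem covers a generator that gives up perplexity in order to evade the detector.

# Appendix

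## A General Bounds

### A.1 Proof of Lemma 3.1

By the definition of $p$, the pair $(Z_0,X_0)$ has the same law under $P$ and $Q$. Hence so does $Z_1=T(Z_0,X_0)$, and $P$ is stationary.

In the chain rule for the divergence, the term for $(Z_0,X_0)$ vanishes. For $t\ge1$, the law $Q(X_t\in\cdot\mid Z_0,X_0,\dots,X_{t-1})$ is a conditional average of $Q(\cdot\mid X_{<t})$, and the conditioning determines $Z_t$. By convexity, the $t$-th term is at most $\mathbb E_QD_{\rm KL}(Q(\cdot\mid X_{<t})\,\|\,p(\cdot\mid Z_t))=R(G)$. ∎

### A.2 Proof of Proposition 3.2

Let $u=\log[Q(X_t\mid X_{<t})/F(X_t\mid X_{<t})]$. We have $\mathbb E_Qu=R_F$, $\mathbb E_Qe^{-u}\le1$ and $e^{-u}-1+u\ge\min(1,u^2)/e$. Thus $\mathbb E_Q\min(1,u^2)\le eR_F$. The same argument applies to the generator.

Put $\psi=\varphi(s_t)-\varphi(-\log p(X_t\mid Z_t))$. Then $|\psi|\le1$ and $\|\psi\|_{L^2(Q)}\le\sqrt{eR_F}+\sqrt{eR(G)}$. By Lemma 3.1, the quantity to be bounded equals $|\mathbb E_P\psi-\mathbb E_Q\psi|$.

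The function $\psi$ depends on $(Z_{t-\ell},X_{t-\ell},\dots,X_t)$. On this window, $\sum(\sqrt P-\sqrt Q)^2\le D_{\rm KL}(Q\|P)\le\ell R(G)$. Also
$$|P-Q|\le2\sqrt Q\,|\sqrt P-\sqrt Q|+(\sqrt P-\sqrt Q)^2 .$$
Cauchy–Schwarz gives the bound $2\|\psi\|_{L^2(Q)}\sqrt{\ell R(G)}+\ell R(G)$, which implies the claim. ∎

### A.3 Proof of Proposition 3.3

By Lemma 3.1, $(a_{t-1},Z_t)$ has the same law under $P$ and $Q$. In particular, $\Gamma(G)$ is the ordinary Jensen–Shannon divergence between $\mu_P$ and $\mu_Q$.

(a) Let $G'$ have state $(Z_t,a_{t-1})$. By data processing,
$$2\Gamma(G)\le D_{\rm KL}(\mu_Q\|\mu_P)\le I_Q(X_t;a_{t-1}\mid Z_t)=R(G)-R(G')\le R(G)-R_{kS}.$$

(b) Fix nonempty bins $i,i'$. Put $Y=\mathbf 1\{a_{t-1}=i\}$ and $\phi=Q(a_t=i'\mid X_{<t})$. Let $Y_j,\phi_j$ be their conditional expectations given the state of $G_j$ at time $t$. By nesting, $Y_j$ is a martingale, with an $L^2$ limit $Y_\infty$.

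Pinsker's inequality gives $\|\phi-\phi_j\|_2^2\le R(G_j)/2\to0$. So $\phi$ is measurable with respect to these states jointly, and
$$\mu_Q(i,i')-\mu_P(i,i')=\mathbb E[Y(\phi-\phi_j)]=\mathbb E[(Y_\infty-Y_j)(\phi-\phi_j)]=o\big(\sqrt{R(G_j)}\big).$$
The entries of $\mu_Q$ are positive, so $\Gamma(G_j)=O(\|\mu_Q-\mu_P\|_2^2)$. ∎

## B Analysis of the Stack Source

### B.1 Problem Setup

We choose a small absolute constant $\epsilon$, then $\delta$ small in terms of $\epsilon$, then $S_0$ large in terms of both. We set $\eta=\delta^2$. The constants $c,C$ and those in $O(\cdot)$ are absolute, while $C_\epsilon$ may depend on $\epsilon$ only.

**Stacks and Scores.** Let $\theta=(\sqrt5-1)/2$, so that $\theta+\theta^2=1$. A stack is an infinite binary sequence $\sigma$, read from the top. Under $\nu$, its symbols are independent, equal to $0$ with probability $\theta$ and to $1$ with probability $\theta^2$.

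The *weight* $|w|$ of a word is its number of zeros plus twice its number of ones. The stacks starting with $w$ have mass $\nu[w]=\theta^{|w|}$. For stacks and finite words, define the score
$$h(\sigma)=\sum_j\sigma_j\,\epsilon^{|\sigma_1\cdots\sigma_{j-1}|}\in[0,2],\qquad\text{so that}\qquad h(w\sigma)=h(w)+\epsilon^{|w|}h(\sigma).$$
Under $\nu$, the score has mean $\theta^2+O(\epsilon)$ and variance $V=\theta^3+O(\epsilon)$.

Given the prefix $w$, the score lies in $I_w=h(w)+\epsilon^{|w|}[0,2]$ and has variance $V\epsilon^{2|w|}$. We call its conditional mean $\bar h_w$ the *centroid* of $w$. The intervals shrink as words are extended. If $w,w'$ diverge immediately after a common prefix $v$, then
$$\operatorname{dist}(I_w,I_{w'})\ge(1-2\epsilon)\epsilon^{|v|}.\tag{1}$$

**The Source.** The operations $u_t$ are i.i.d. They equal *pop*, *push 0* and *push 1* with probabilities $\delta$, $(1-\delta)\theta$ and $(1-\delta)\theta^2$.

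Let $\sigma^t$ list the symbols pushed before time $t$ and not yet popped, most recent first. It is almost surely infinite, has law $\nu$, and is independent of the times at which pops occur. Write $h_t=h(\sigma^t)$.

The token is $X_t=(u_t,y_t)$ with $y_t\in\{0,1\}$ drawn using fresh randomness:
$$Q(y_t=1\mid u_t,X_{<t})=\delta+\delta^3\big(h_t-\chi\mathbf 1\{u_t=\text{push }1\}\big),\qquad \chi=\frac{(\theta\epsilon+\theta^2\epsilon^2)V}{\theta^3(\bar h_1-\bar h_0)}\in(0,1).$$
This defines six token types. Each pop token also carries an independent fair bit, which makes eight tokens and has no effect on the future of the source. The source is a factor of an i.i.d. process, hence stationary and ergodic.

Set $a_t=1$ if $u_t$ is a pop or $y_t=1$. These tokens always have probability at most $\delta$, and the other two at least $1/3$. The proxy gives one common probability to the former and a larger one to the latter. For any proxy within a factor of 10 of the truth, the threshold $\frac12\log(1/\delta)$ gives the same bins.

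**Reduction to Squared Error.** For a generator, define the *codepoints* $c_z=\mathbb E_Q[h_t\mid Z_t=z]$, with $c_z=0$ for unused states. Its output law is that of the source with $h_t$ replaced by $c_{Z_t}$. In particular, the operations have the same i.i.d. law under $P$.

With $\gamma=(1-\delta)\delta^3$ and a constant $a_*$,
$$Q(a_t=1\mid\text{past})=a_*+\gamma h_t,\qquad P(a_t=1\mid\text{past})=a_*+\gamma c_{Z_t}.\tag{2}$$
Here the past includes the states up to $Z_t$. Both probabilities lie in $[1.9\delta,2.1\delta]$.

All the Bernoulli parameters of $y_t$ lie in $\delta(1\pm2\delta^2)$. Taylor's theorem therefore gives
$$R(G)=(1+O(\delta^2))\,\frac{\delta^5}{2(1-\delta)}\,\mathcal E(G),\qquad\mathcal E(G):=\mathbb E_Q(h_t-c_{Z_t})^2.\tag{3}$$

**Admissible Trees.** Consider the binary tree whose internal nodes are the words of weight less than $m$. Call its leaves *cells*, and let $S_m$ be their number. Cells have weight $m$ or $m+1$, so $S_m\asymp\theta^{-m}$. Splitting all cells of weight $m$ gives $S_{m+1}$ leaves.

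Given $S$, choose $m$ with $S_m\le S<S_{m+1}$, and put $r=\epsilon^m$. A tree is *admissible* if it is obtained by splitting exactly $S-S_m$ cells of weight $m$ once. It has $S$ leaves, of weights between $m$ and $m+2$.

Let $L(\sigma)$ be the leaf that is a prefix of $\sigma$. The distortion $D_S=\mathbb E_\nu(h-\bar h_L)^2$ is the same for all admissible trees, and $D_S\ge V\epsilon^4r^2$.

For a leaf $L$, let $L^-$ be $L$ without its first symbol. Its parent has weight less than $m$, so $L^-$ is a node of the tree. Let $L^\dagger$ be a leaf whose centroid is nearest to $\bar h_{L^-}$. Define
$$b(L)=\bar h_{L^-}-\bar h_{L^\dagger},\qquad\beta=\mathbb E_\nu b(L).$$

The *ideal prediction* is
$$h_t^\circ=\begin{cases}\bar h_{L(\sigma^t)}&\text{if }u_{t-1}\text{ is a push},\\ \bar h_{L(\sigma^{t-1})^\dagger}&\text{if }u_{t-1}\text{ is a pop},\end{cases}\qquad\mathcal E^\circ=\mathbb E(h_t-h_t^\circ)^2.$$

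### B.2 Auxiliary Results

**Lemma B.1 (Rounding is biased).** *The following hold in every admissible tree.*

*(i) $L^\dagger$ extends $L^-$. If $L^-$ is a leaf, then $b(L)=0$. Otherwise $\frac13\epsilon^{|L^-|}\le b(L)\le\epsilon^{|L^-|}$.*

*(ii) For every leaf $L'$, the offset $x=\bar h_{L'}-\bar h_{L^-}$ satisfies $(x+b)^2\le5(x^2-b^2)$, where $b=b(L)$.*

*(iii) $r/(15\epsilon)\le\beta\le r/\epsilon^2$ and $\mathbb E\,b(L)^2\le15\beta^2/\epsilon$.*

*Proof.* Parts (i) and (ii) are trivial if $v=L^-$ is a leaf. Otherwise, measure offsets from $\bar h_v$ in units of $\epsilon^{|v|}$. Leaves extending $v0$ have offset $-\theta^2+O(\epsilon)$. Leaves extending $v1$ have offset $\theta+O(\epsilon)$. By (1), all other leaves are at distance at least $1/(2\epsilon)$. This gives (i).

Since $\theta/\theta^2>1.5$, every offset satisfies $x\le-b$ or $x\ge1.5b$. Either inequality implies (ii).

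With probability $\theta^3$, the stack starts with $1$ and the symbol following its cell is $0$. In that case $|L|\le m+1$ and $|L^-|\le m-1$, so $b\ge r/(3\epsilon)$. This gives the lower bound on $\beta$. We always have $|L^-|\ge m-2$, so $b\le r/\epsilon^2$. Hence $\mathbb Eb^2\le\beta r/\epsilon^2\le15\beta^2/\epsilon$. ∎

By (i), we always have $|h_t-h_t^\circ|\le\Lambda:=2r/\epsilon^2$.

**Lemma B.2 (Stability of optimal quantizers).** *Let $\sigma\sim\nu$ and $Z\in[S]$ have any joint law, and let $c_1,\dots,c_S$ be real. There are an admissible tree and a bijection $\iota$ from its leaves to $[S]$ such that*
$$\mathbb E\big[(c_Z-\bar h_L)^2+r^2\mathbf 1\{Z\ne\iota(L)\}\big]\le C\big(\mathbb E(h-c_Z)^2-D_S\big).\tag{4}$$

*Proof.* For a cell $w$, let $n_w$ count the states $z$ with $\operatorname{dist}(c_z,I_w)<r/(4\epsilon)$. These neighborhoods are disjoint by (1), so $n_*=S-\sum_wn_w\ge0$.

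Form a provisional tree by splitting the cells with $|w|=m$ and $n_w\ge2$. In this tree, let $n'_w\in\{1,2\}$ be the number of leaves in cell $w$, and put
$$e_w=\mathbb E[(h-c_Z)^2\mid w],\qquad v_w=\mathbb E[(h-\bar h_L)^2\mid w]\le r^2 .$$
One split lowers the distortion by $\lambda=(1-\theta\epsilon^2-\theta^2\epsilon^4)Vr^2\theta^m$. For every cell, $\nu[w]r^2/6\le\lambda\le\nu[w]r^2$. Counting splits gives
$$\mathbb E(h-c_Z)^2-D_S=\lambda n_*+\sum_w\Delta_w,\qquad\Delta_w=\nu[w](e_w-v_w)+\lambda(n_w-n'_w).\tag{5}$$

Call $w$ *regular* if $n_w=n'_w$ and one of the following holds:

- $w$ is unsplit, and its codepoint is within $2r$ of $I_w$;
- $w$ is split, and each of $I_{w0},I_{w1}$ has a codepoint within $r/5$.

*Irregular cells.* There are four cases.

- If $n_w=0$, then $e_w\ge r^2/(16\epsilon^2)$, which dominates both negative terms in $\Delta_w$.
- If $n_w>n'_w$, the cell is split or has weight $m+1$. Then $v_w\le\epsilon^2r^2$, and the $\lambda$ term dominates the negative term.
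- If $n_w=n'_w=1$, then $e_w\ge4r^2\ge4v_w$.
- If $n_w=n'_w=2$, then $e_w\ge\theta^2r^2/25\ge2v_w$.

In all four cases,
$$\Delta_w\ge c\,\nu[w]\big(e_w+r^2+r^2|n_w-n'_w|\big).\tag{6}$$
Since $(c_Z-\bar h_L)^2\le2(h-c_Z)^2+8r^2$, such a cell contributes at most $C\Delta_w$ to the left side of (4), however $\iota$ is defined on it.

*Regular cells.* Let $\iota(L)$ be the state of the codepoint near $I_L$. For $\sigma$ extending $L$ and $z\ne\iota(L)$, regularity and (1) give
$$|h-c_z|\ge\max\{2|h-c_{\iota(L)}|,\ r/2\}.$$
Consequently,
$$(h-c_Z)^2-(h-c_{\iota(L)})^2\ge c\big[(c_Z-c_{\iota(L)})^2+r^2\mathbf 1\{Z\ne\iota(L)\}\big].$$
Also, $\mathbb E[(h-c_{\iota(L)})^2\mid w]-v_w=\mathbb E[(c_{\iota(L)}-\bar h_L)^2\mid w]$. Adding these relations shows that this cell also contributes at most $C\Delta_w$.

*Repair.* The provisional tree has $\sum n'_w$ leaves. We make it admissible by splitting or unsplitting at most $n_*+\sum|n_w-n'_w|$ cells. Each change moves $\bar h_L$ by at most $2r$ on a set of mass $\theta^m$. By (5) and (6), the total cost is bounded by the right side of (4). Keep $\iota$ on the unchanged regular cells and extend it to a bijection. ∎

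**Lemma B.3 (Truncated stack).** *For every admissible tree, some $S$-state generator $G^*$ satisfies $\mathcal E(G^*)\le\mathcal E^\circ+C\epsilon\delta\beta^2$.*

*Proof.* Use the leaves as states. On a pop, move from $L$ to $L^\dagger$. On pushing $d$, move to the leaf that is a prefix of $dL$, which exists because $|dL|>m$. Any $m+2$ consecutive pushes determine the state, so this defines a stationary function of the past. It suffices to bound the error of predicting the state's centroid, since the fitted codepoints can only do better.

Call the state *exact* if it is a prefix of the stack, and set $\phi_t=0$ in that case. Otherwise set $\phi_t=m+1-|v|\ge1$, where $v$ is the longest common prefix of state and stack. The prediction error is at most $2r\epsilon^{-\phi_t}$.

A push extends the common prefix, so $\phi_{t+1}\le(\phi_t-1)_+$. A pop removes at most its first symbol, by Lemma B.1(i), so $\phi_{t+1}\le\phi_t+3$. Let $K_j$ count the pops among the last $j$ operations. Iterating gives
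$$\phi_t\le\sup_{j\ge0}(4K_j-j).\tag{7}$$
Let $K^*$ be the largest $K_j$ with $4K_j>j$, or $0$ if there is none. Then $\phi_t\le4K^*$ and $\Pr(K^*=i)\le\binom{4i}{i}\delta^i\le(16\delta)^i$.

*Case $K^*\ge2$.* This contributes at most $4r^2\sum_{i\ge2}(16\delta\epsilon^{-8})^i\le C_\epsilon\delta^2r^2$ to the squared error.

*Case $K^*=0$.* The last operation is a push and the state is exact, so the prediction is $h_t^\circ$.

*Case $K^*=1$.* Exactly one of the last three operations is a pop. The state $L$ just before it was exact, since otherwise (7) at that time would force $K^*\ge2$. If the pop came last, the prediction is $h_t^\circ$.

Otherwise a nonempty word $v$ has been pushed since the pop. If $vL^-$ has a leaf as a prefix, the state is exact and the prediction is $h_t^\circ$. If not, state and stack both extend the internal node $vL^-$. Then $L^-$ is internal too, and the error is at most $2\epsilon^{|L^-|+1}\le6\epsilon\,b(L)$. A pop is independent of the preceding stack, so this contributes at most $72\delta\epsilon^2\,\mathbb Eb^2$.

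Altogether,
$$\mathcal E(G^*)\le\mathcal E^\circ+72\delta\epsilon^2\,\mathbb Eb^2+C_\epsilon\delta^2r^2 .$$
Apply Lemma B.1(iii) and take $\delta$ small. ∎

**Lemma B.4 (Rigidity).** *If $R(G)\le(1+\delta^2)R_S$, then for some admissible tree*
$$\mathbb E_Q(c_{Z_t}-h_t^\circ)^2\le C\epsilon\delta\beta^2.$$

*Proof.* Conditioning on "push" or "pop" refers to $u_{t-1}$. Given a push, $\sigma^t$ has law $\nu$. Apply Lemma B.2 to the conditional law of $(\sigma^t,Z_t)$ to obtain a tree and a bijection $\iota$.

Put $\xi=\mathbb E[(h_t-c_{Z_t})^2\mid\text{push}]-D_S\ge0$. Then
$$\mathcal E(G)-\mathcal E^\circ=(1-\delta)\xi+\delta\,\mathbb E\big[(h_t-c_{Z_t})^2-(h_t-h^\circ_t)^2\mid\text{pop}\big].\tag{8}$$
Compare $G$ with the generator of Lemma B.3 for this tree. By (3) and $\mathcal E^\circ\le\Lambda^2$, for small $\delta$,
$$\mathcal E(G)\le(1+C\delta^2)\,\mathcal E(G^*)\le\mathcal E^\circ+C\epsilon\delta\beta^2.\tag{9}$$
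The pop term in (8) is at least $-\delta\Lambda^2$, so $\xi\le C_\epsilon\delta r^2$. By (4), this has two consequences.

- Unconditionally, $\Pr(Z_t\ne\iota(L(\sigma^t)))\le\delta+C\xi/r^2\le C_\epsilon\delta$.
- Call $c_{\iota(L)}$ *stray* if $|c_{\iota(L)}-\bar h_L|>\delta^{1/4}r$. Since $\mathbb E\min\{(c_{\iota(L)}-\bar h_L)^2,r^2\}\le C\xi$, there are at most $C_\epsilon\delta^{1/2}\theta^{-m}$ stray codepoints.

Now condition on a pop, and write $L=L(\sigma^{t-1})$. This conditioning does not change the law of $(\sigma^{t-1},Z_{t-1})$. So, except with probability $C_\epsilon\delta$, we have $Z_{t-1}=\iota(L)$ and $y_{t-1}=0$.

Let $\hat c$ be the codepoint reached from $\iota(L)$ on the pop token with $y=0$ and the observed fair bit. Then $c_{Z_t}=\hat c$ outside that exceptional event. Given $L$, the value $\hat c$ is independent of the stack.

Define
$$\Phi(c)=(h_t-c)^2-(h_t-h_t^\circ)^2-\tfrac15(c-h_t^\circ)^2=\tfrac45(c-h_t^\circ)^2-2(c-h_t^\circ)(h_t-h_t^\circ).$$
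We always have $\Phi\ge-\frac54\Lambda^2$. If $|c-h_t^\circ|>3\Lambda$ then $\Phi\ge0$, and otherwise $|\Phi|\le14\Lambda^2$. Hence
$$\mathbb E[\Phi(c_{Z_t})\mid\text{pop}]\ge\mathbb E\big[\Phi(\hat c)\,\mathbf 1\{|\hat c-h_t^\circ|\le3\Lambda\}\mid\text{pop}\big]-C_\epsilon\delta r^2.\tag{10}$$

Given $L$ and $\hat c$, the score $h_t$ has mean $\bar h_{L^-}$. With $x=\hat c-\bar h_{L^-}$, the conditional mean of $\Phi(\hat c)$ is therefore
$$x^2-b^2-\tfrac15(x+b)^2 .$$
By Lemma B.1(ii), this is nonnegative when $\hat c$ is a leaf centroid. So, on the event in (10), it is at least $-C_\epsilon\delta^{1/4}r^2$ unless $\hat c$ is stray.

A stray codepoint enters (10) only for leaves $L$ with $\bar h_{L^-}$ within $4\Lambda$ of it. There are at most $C_\epsilon$ such leaves. Indeed, $|L^-|\in[m-2,m+1]$, words of equal weight in this range have centroids at least $2\epsilon r$ apart, and $L\mapsto L^-$ is at most two-to-one. The stray case thus has probability at most $C_\epsilon\delta^{1/2}$. It follows that
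$$\mathbb E[\Phi(c_{Z_t})\mid\text{pop}]\ge-C_\epsilon\delta^{1/4}r^2 .$$

Insert this and (4) into (8):
$$\mathcal E(G)-\mathcal E^\circ\ge c\,\mathbb E(c_{Z_t}-h_t^\circ)^2-C_\epsilon\delta^{5/4}r^2 .$$
Combine this with (9), use $r\le15\epsilon\beta$, and take $\delta$ small. ∎

From now on, fix $G$ and its tree as in Lemma B.4. For two-state transition matrices, write
$$\|M-M'\|^2=\sum_i\pi_i\big(M(1\mid i)-M'(1\mid i)\big)^2 .$$
We have no mixing bound for $G$. The next lemma instead uses Lemma B.4 to approximate its counts by functions of the i.i.d. operations.

**Lemma B.5 (Empirical transitions).** *Let $n\ge1/(\epsilon\gamma^2\delta^2\beta^2)$. Under either $P$ or $Q$, with probability at least $0.99$, the empirical state frequencies are within a factor of 2 of $\pi$, and*
$$\|\hat M-M\|\le C\gamma\beta\sqrt{\epsilon\delta},$$
*where $M$ is the corresponding population matrix.*

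*Proof.* The variables $h_t$ and $h_t^\circ$ are functions of the operations, so they are defined under both laws.

*Forgetting.* The last $j$ operations determine at least $j-2K_j-1$ top symbols of both $\sigma^t$ and $\sigma^{t-1}$. If two stacks share a prefix $v$, their leaves are equal or both extend $v$. With Lemma B.1(i), this shows that these operations determine $h_t$ and $h_t^\circ$ to within $C2^{-(j-2K_j)}$. Moreover,
$$\mathbb E\,4^{-(j-2K_j)}=\big((1-\delta)/4+4\delta\big)^j\le2^{-j}.$$
So both variables are within $C2^{-j/2}$ in $L^2$ of their conditional expectations given the last $j$ operations.

*Transfer to machine text.* Fix $i$ and let $Y_t=\mathbf 1\{a_{t-1}=i\}$. We claim that
$$\mathbb E_P\big[Y_t\,|c_{Z_t}-h_t^\circ|\big]\le C\beta\sqrt{\epsilon\delta\pi_i}.\tag{11}$$
Under $Q$, this bound follows from Lemma B.4 and Cauchy–Schwarz.

Take $j=\lceil4\log_2(1/r)\rceil$ and replace $h_t^\circ$ by its conditional expectation given the last $j$ operations. This costs $O(r^2)$ under either law. The integrand becomes a function $\psi\in[0,2]$ of $(Z_{t-j},X_{t-j},\dots,X_{t-1})$. Lemma 3.1 and the inequality $P\le2Q+2(\sqrt P-\sqrt Q)^2$ give
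$$\mathbb E_P\psi\le2\,\mathbb E_Q\psi+4jR(G).$$
By (3) and (9), $jR(G)\le C_\epsilon r^2\log(1/r)$. This is $o(\beta)$ as $S\to\infty$, which proves (11).

*Averaging.* Under $P$, put $(c_t,\tilde c_t)=(c_{Z_t},h_t^\circ)$. Under $Q$, put $c_t=\tilde c_t=h_t$. The variable $U_t=Y_t(a_t-M(1\mid i))$ has mean zero. We modify it in four steps.

1. Replace $a_t$ by $a_*+\gamma c_t$. By (2), this subtracts a bounded martingale difference.
2. Replace $c_t$ by $\tilde c_t$. The factor multiplying $Y_t$ now depends only on $u_{<t}$ and is at most $2\gamma$ in absolute value.
3. Replace $Y_t$ by its conditional mean given $(Z_{\le t-1},X_{<t-1},u_{t-1})$. This again subtracts a bounded martingale difference. The conditional mean is a function of $(u_{t-1},c_{t-1})$ and is $\delta^3$-Lipschitz in $c_{t-1}$.
4. Replace $c_{t-1}$ by $\tilde c_{t-1}$.

By (11), steps 2 and 4 cost at most $C\gamma\beta\sqrt{\epsilon\delta\pi_i}$ in $L^1$. This also bounds the absolute mean of what remains. What remains is a function of the operations, and by forgetting its covariances are summable uniformly in $S$. Therefore
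$$\mathbb E\Big|\frac1n\sum_{t=1}^nU_t\Big|\le Cn^{-1/2}+C\gamma\beta\sqrt{\epsilon\delta\pi_i}\le C\gamma\beta\sqrt{\epsilon\delta\pi_i}.$$

By (2) and the martingale variance bound, the frequencies $\hat\pi_i$ are within a factor of 2 of $\pi_i$ with probability tending to one as $S\to\infty$. Finally, $\hat M(1\mid i)-M(1\mid i)=\sum_tU_t/(n\hat\pi_i)$, and Markov's inequality completes the proof. ∎

### B.3 Proof of Theorem 3.4

**Part 1.** By Lemma B.2, every generator has $\mathcal E\ge D_S\ge V\epsilon^4r^2$. By Lemma B.3, some generator has $\mathcal E\le C_\epsilon r^2$. By (3), $R_S\asymp r^2\asymp S^{-\kappa}$ with $\kappa=2\log\epsilon/\log\theta$.

**Part 2.** The marginals agree by Lemma 3.1. Under $Q$, the score $h_t$ has the same mean after a push as after a pop. Writing $d$ for the pushed symbol, (2) gives
$$\operatorname{Cov}_Q(a_{t-1},a_t)=\gamma\operatorname{Cov}_Q(a_{t-1},h_t)=\gamma^2\operatorname{Cov}(h_{t-1}-\chi d,\ h_t\mid\text{push}).$$
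After a push, $h_t=d+\epsilon^{|d|}h_{t-1}$. Its covariance with $h_{t-1}$ is $(\theta\epsilon+\theta^2\epsilon^2)V$, and its covariance with $d$ is $\theta^3(\bar h_1-\bar h_0)$. The choice of $\chi$ makes the display vanish. The states are binary, so they are independent.

The pair $(a_{t-1},Z_t)$ has the same law under $P$ and $Q$. So (2) gives
$$g:=\mu_Q(1,1)-\mu_P(1,1)=\gamma\,\mathbb E_Q[a_{t-1}(h_t-c_{Z_t})].$$
The mean of $h_t-h_t^\circ$ is $\beta$ after a pop and $0$ after a push. Given the operations, $y_{t-1}$ has mean $\delta+O(\delta^3)$. Thus
$$\mathbb E_Q[a_{t-1}(h_t-h_t^\circ)]=\delta\beta+O(\delta^3\Lambda).$$
Lemma B.4 and Cauchy–Schwarz give $|\mathbb E_Q[a_{t-1}(h_t^\circ-c_{Z_t})]|\le C\sqrt\epsilon\,\delta\beta$. Hence
$$g=\gamma\delta\beta\,\big(1+O(\sqrt\epsilon)\big)>0 .$$
Since the marginals agree,
$$M_P(0\mid1)=\pi_0+\frac g{\pi_1},\qquad M_P(1\mid0)=\pi_1+\frac g{\pi_0},\qquad\|M_P-M_Q\|=\frac{g}{\sqrt{\pi_0\pi_1}}\ge c\gamma\beta\sqrt\delta.\tag{12}$$
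By Lemma B.1(iii) and Part 1, $g\asymp\sqrt{R_S}$.

Now let $\mu,\mu'$ be pair laws whose first marginals $\mu_i,\mu'_i$ are within a factor of 2 of $\pi_i$, and whose transition probabilities into state 1 lie in $[\delta,3\delta]$. On that interval, the second derivative of binary entropy lies between $-C/\delta$ and $-c/\delta$. Up to absolute constants, row $i$ therefore contributes
$$\frac{\rho(1-\rho)\mu_i\mu_i'}{\rho\mu_i+(1-\rho)\mu_i'}\cdot\frac{\big(M(1\mid i)-M'(1\mid i)\big)^2}{\delta}$$
to the GJS divergence. Uniformly in $\alpha$, this gives
$$c\,\|M-M'\|^2\le\frac{\delta\,\mathrm{GJS}(\mu,\mu',\alpha)}{\rho(1-\rho)}\le C\,\|M-M'\|^2.\tag{13}$$
In particular, $\Gamma(G)\asymp R_S$.

**Part 3.** Choose $C_0$ so that $C_0/R_S\ge1/(\epsilon\gamma^2\delta^2\beta^2)$ for all admissible trees and all $S\ge S_0$. With probability at least $0.97$, the conclusion of Lemma B.5 holds for all three sequences. By (12), each empirical matrix is then within $C\sqrt\epsilon\,\|M_P-M_Q\|$ of its population matrix.

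For large $S$, (13) applies to the empirical pair laws. The divergence of the test passage from the correct reference is thus at most $C\epsilon$ times its positive divergence from the other reference. The constant $C$ is absolute, so for small $\epsilon$ the statistic $\Delta\mathrm{GJS}_n$ has the correct sign.

**Part 4.** The references are independent of the test passage and have the same law under both hypotheses. Two errors of at most $0.05$ therefore require total variation at least $0.9$ between the laws of the test passage. Pinsker's inequality and Lemma 3.1 give $nR(G)\ge1.62$. Hence $n\ge1/R_S$. ∎

## C Proof of Theorem 3.5

**The Source.** A token is $(W_t,a_t,v_t)\in[J]\times\{0,1\}\times\{\pm1\}^J$.

- The words $W_t$ are i.i.d. with law $f$.
- Independently, $a_t$ is a stationary Markov chain with $M(1\mid0)=1/4$ and $M(1\mid1)=0$. Thus $\pi_1=1/5$.
- The vector $v_t$ is drawn uniformly subject to $v_t(W_{t-1})=1$.

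The proxy has two probability levels, with the lower one on tokens that have $a_t=1$. Predicting $a_t$ and $v_t$ uniformly shows that $R_1\le2\log2$.

Call the values of $(W_{t-1},a_{t-1})$ *atoms*. Let $\tau_S$ be the total mass outside the $S$ heaviest atoms.

**Lower Bound on the Loss.** Fix a state $z$, and let $\omega$ be the conditional law of $W_{t-1}$ given $Z_t=z$. Relative to the uniform law, $v_t$ then has density $1+x$, where $x=\sum_j\omega_jv(j)$.

Under the uniform law, $x$ is symmetric and lies in $[-1,1]$. The even part of $(1+x)\log(1+x)$ is at most $x^2\log2$. The divergence from the uniform law is therefore at most $\log2\sum_j\omega_j^2\le\log2\max_j\omega_j$. Given the entire past, that divergence equals $\log2$. With $\hat W(z)$ the most likely word, data processing gives
$$R(G)\ge\log2\cdot\Pr\big(W_{t-1}\ne\hat W(Z_t)\big)\ge\log2\sum_{j>S}f_j.\tag{14}$$

Let $x_z^i=\Pr(Z_t=z,\,W_{t-1}=\hat W(z),\,a_{t-1}=i)$ and $\pi_z^i=\Pr(Z_t=z,\,a_{t-1}=i)$. Selecting one atom per state shows that $\sum_z\max_ix_z^i\le1-\tau_S$. By Lemma 3.1,
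$$g:=\mu_P(1,1)=\frac14\sum_z\frac{\pi_z^0\pi_z^1}{\pi_z^0+\pi_z^1}\ge\frac18\sum_z\min_ix_z^i .$$
The probability of a correct guess is $\sum_z(\max_ix_z^i+\min_ix_z^i)$. So (14) yields
$$R(G)\ge(\tau_S-8g)\log2.\tag{15}$$

**Upper Bound on the Loss.** Take the $S-2$ heaviest atoms to be $(j,0)$ for $j\le j_0$ and $(j,1)$ for $j\le j_1$. Then $j_1\le j_0$ and $j_0+j_1=S-2$. Build a generator as follows.

- Give each of these atoms its own state.
- For $j_1<j\le j_0$, send $(j,1)$ to the state of $(j,0)$ and predict as for $(j,0)$. This costs $\log(4/3)$ on a set of mass $s=\frac15\sum_{j_1<j\le j_0}f_j$.
- Send all remaining atoms to two states that record $a_{t-1}$ and predict $v_t$ uniformly. This costs $\log2$.

Fitting the outputs can only lower the loss, so
$$R_S\le\tau_{S-2}\log2-s\log(3/2).\tag{16}$$

**Comparison.** If $j_1\ge1$, the ordering of the atoms gives $f_{j_1}\ge4f_{j_0+1}$. Since $j^Af_j$ is nondecreasing, $j_1\le4^{-1/A}(j_0+1)$. This inequality also holds if $j_1=0$.

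We have $S/2-1\le j_0\le S-2$. For $S\ge S_A$, it follows that $s\ge c'_ASf_S$ and $\tau_{S-2}-\tau_S\le2f_{j_0}\le C_Af_S$. By (15) and (16),
$$8g\log2\ge s\log(3/2)-C_Af_S-\big(R(G)-R_S\big).$$
For small $c_A$ and large $S_A$, this gives $g\gtrsim Sf_S$. Since $\mu_Q(1,1)=0$, we have $\Gamma(G)\ge\frac12g\log2\gtrsim Sf_S$.

Finally, $\tau_{S-2}\le\sum_{j>S/2-1}f_j$. So (14) and (16) give $R_S-R_{2S}\lesssim Sf_S$, and Proposition 3.3(a) gives $\Gamma(G)\lesssim Sf_S$. Applying that proposition to generators with $R(G)\downarrow R_S$ also gives $R_S-R_{2S}\gtrsim Sf_S$. ∎
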